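# On the Rate of Decrease of the Elasticity Function: A Complex Ehrhard Inequality and the Complex S-Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elasticity $e(x)=xf(x)/F(x)$ of a positive random variable decreases for many standard distributions, though not for all. A finer question is how fast it must decrease. We answer it for $X=N(Z)$, where $Z$ is a standard complex Gaussian vector in any dimension and $N\not\equiv0$ is a nonnegative function with plurisubharmonic logarithm such that $N(\lambda z)=|\lambda|^dN(z)$ for some $d>0$. This covers complex norms, moduli of homogeneous polynomials, and spectral radii. We prove that the Weibull plot of $X$ is concave with slope at least $2/d$. Thus, quantile by quantile, the elasticity decreases at least as fast as for a Weibull distribution. Up to weak limits, the law of $X$ obeys no other restriction. The result comes from an inequality of Ehrhard type: if $\log N_\tau(z)$ is plurisubharmonic jointly in $(\tau,z)$, then $-\log(-\log\Pr(N_\tau(Z)>1))$ is plurisubharmonic in $\tau$. This sharpens the Gaussian case of Berndtsson's complex Prékopa theorem. It also proves Pełczyński's complex S-conjecture and gives the best constants for comparing the positive moments of $X$.

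## 1. Introduction

Let $X$ be a positive random variable with distribution function $F$ and density $f$. Its survival function is $S=1-F$, its hazard rate is $h=f/S$, and its cumulative hazard is $H=-\log S$. Its elasticity (see Veres-Ferrer and Pavía [1]) is

$$e(x)=\frac{xf(x)}{F(x)}=\frac{d\log F(x)}{d\log x}.\tag{1}$$

Agbokou [2] showed that the elasticity decreases for the uniform, Weibull, Burr, gamma, and log-normal distributions, and suggested that it always does. He started from the identity $e(x)=xh(x)/(\exp H(x)-1)$, which can be factorized as

$$e(x)=\beta(x)\,J(F(x)),\qquad \beta(x)=\frac{xh(x)}{H(x)},\qquad J(p)=\frac{1-p}{p}\log\frac1{1-p}.\tag{2}$$

The function $J$ is strictly decreasing and is the same for every distribution. The factor $\beta$, which we call the *Weibull modulus*, is the slope of the *Weibull plot* $t\mapsto\log H(e^t)$ at $t=\log x$. A concave Weibull plot therefore forces the elasticity to decrease at a definite rate.

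For Gaussian vectors, these notions meet some classical inequalities. The (B) theorem (see Cordero-Erausquin et al. [3]) says that any norm of a centered Gaussian vector has nonincreasing elasticity. The S-inequality (see Latała and Oleszkiewicz [4]) gives the sharp lower bound on that elasticity at each quantile, and real strips attain it.

Pełczyński conjectured that, among rotationally symmetric convex sets in $\mathbb C^n$, the extremal sets are instead the cylinders $\{|z_1|\le r\}$. Tkocz [5] proved this as long as the measures involved stay below about $0.64$. Nayar and Tkocz [6] proved it for sets invariant under separate rotations of the coordinates. To our knowledge, the general case has remained open.

In the complex setting, the (B) theorem is a case of a theorem of Berndtsson [7]: the function $-\log\Pr(N_\tau(Z)\le1)$ is plurisubharmonic for the families described in the abstract. This is the complex counterpart of the log-concavity of Gaussian measure. In the real setting, log-concavity has an optimal strengthening, in which the logarithm is replaced by the normal quantile function (see Ehrhard [8] and Borell [9], and Byczkowski et al. [10] for other radial measures).

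Our main result is the corresponding optimal strengthening of Berndtsson's theorem for the Gaussian measure. The logarithm is replaced by the Weibull scale $\log(-\log(1-p))$. The complex (B) theorem and the complex S-inequality both follow from it.

The proof shrinks the set $\{N\le1\}$ at a speed built from its Levi form. The motion is chosen so that the set disappears at a time equal to its cumulative hazard. We then show that the motion preserves plurisubharmonicity jointly in space, in the parameter, and in the logarithm of time.

Section 2 gives examples. Section 3 contains the theorems, their proofs, and their applications.

## 2. Behavior of the Weibull Modulus for Some Distributions

*2.1. A Distribution with Increasing Elasticity.* If $F(x)=(x+x^2)/2$ on $[0,1]$, then $e(x)=(1+2x)/(1+x)$ increases on $(0,1)$. So the suggestion in [2] requires a hypothesis on $X$.

*2.2. Weibull Distribution.* Here $\beta$ is constant. If $Z_1$ is a standard complex Gaussian variable, then $|Z_1|^d$ is Weibull with $\beta=2/d$. This will be the extremal case.

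*2.3. Burr Distribution.* With $w=\log(1+x^\kappa/\lambda)$ and $H=\alpha w$, we have $\beta=\kappa(1-e^{-w})/w$. This decreases from $\kappa$ to $0$.

*2.4. Erlang and Log-Normal Distributions.* The gamma distribution with integer shape $n$ is the law of $|Z_1|^2+\dots+|Z_n|^2$. By the central limit theorem, a log-normal distribution is a limit of laws of $c_n|Z_1\cdots Z_n|^{b/\sqrt n}$. Theorem 7 below shows that both have concave Weibull plots.

*Remark 1.* For the modulus of a real Gaussian variable, $\beta$ tends to $1$ at zero and to $2$ at infinity. Its Weibull plot is not concave, so the complex structure cannot be dropped from our assumptions.

## 3. Elasticity of Functions of a Complex Gaussian Vector

### 3.1. Theoretical Study

Let $Z$ have density $\pi^{-n}e^{-|z|^2}$ on $\mathbb C^n$. We abbreviate plurisubharmonic to psh. Subscripts denote complex derivatives, so the Levi form of $\Phi$ is $\Phi_{V\bar V}=\sum\Phi_{i\bar k}V_i\overline{V_k}$. In the constructions below, $n\ge2$ and $m=n-1$.

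Let $\mathbb P$ be the projective space of complex lines in $\mathbb C^n$. Let $\omega$ be the Fubini–Study form induced by $\sqrt{-1}\,\partial\bar\partial\log|z|^2$, and let $\nu$ be the probability measure proportional to $\omega^m$. To a function $u$ on $\mathbb P$ we attach

$$\phi(z)=\log|z|^2+u([z]),\qquad \omega_u=\omega+\sqrt{-1}\,\partial\bar\partial u .$$

We denote by $\mathcal K$ the set of smooth $u$ with $\omega_u>0$, and by $\mathcal K_0$ the set of smooth $u$ with $\omega_u\ge0$.

The line $[Z]$ has law $\nu$ and is independent of $|Z|$. With $Q(t)=\Pr(|Z|^2>e^{-t})$, we set

$$\mathcal S(u)=\Pr(\phi(Z)>0)=\int Q(u)\,d\nu,\qquad \mathcal H(u)=-\log\mathcal S(u).\tag{3}$$

For smooth $u$, let $\xi=(\phi_i)$, viewed as a column vector, and let $L=(\phi_{i\bar k})$. Homogeneity gives

$$\sum_i z_i\phi_i=1,\qquad L\bar z=0.\tag{4}$$

Let $\sigma_j(L)$ be the sum of the principal $j\times j$ minors of $L$, with $\sigma_0=1$. We define

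$$B_j=\frac{d}{d\varepsilon}\sigma_j(L+\varepsilon\xi\xi^*)\Big|_{\varepsilon=0},\qquad T[u]=\sum_{j=1}^n(j-1)!\,e^{j\phi}B_j.\tag{5}$$

Each term $e^{j\phi}B_j$ is invariant under $z\mapsto\lambda z$, so $T[u]$ is a function on $\mathbb P$.

The motion described in the introduction is $\partial_su=T[u]$. We only use an implicit discretization of it. Given $v\in\mathcal K$ and a step $\delta>0$, we look for $u$ such that

$$g(u-v)=\delta\,T[u],\qquad g(x)=xe^{(n+1)x}.\tag{6}$$

Let $G:\mathbb R\to(0,\infty)$ be the inverse of $x\mapsto\log x+(n+1)x$. It is convex, and $0<G'<1/(n+1)$. When $T[u]>0$, equation (6) is equivalent to

$$\mathcal M_\delta u:=u-G(\log\delta+\log T[u])=v.\tag{7}$$

#### 3.1.1. Assumptions

*(1) The Model Assumptions*

**A₁.** $Z$ is the standard complex Gaussian vector in $\mathbb C^n$, where $n\ge1$ is arbitrary.

**A₂.** The function $N:\mathbb C^n\to[0,\infty)$ is not identically zero and $\log N$ is psh. For some $d>0$, we have $N(\lambda z)=|\lambda|^dN(z)$ for all $\lambda\in\mathbb C$ and all $z$.

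*(2) The Family Assumption*

**A₃.** The parameter $\tau$ ranges over a domain $U$ of a finite-dimensional complex vector space. The function $(\tau,z)\mapsto\log N_\tau(z)$ is psh on $U\times\mathbb C^n$ and is not identically $-\infty$. For some $d>0$, we have $N_\tau(\lambda z)=|\lambda|^dN_\tau(z)$ for all $\tau$, $\lambda$, and $z$.

*Remark 2.* Assumption A₂ holds for nonzero complex seminorms, for moduli of nonconstant homogeneous polynomials, and for the spectral radius on a space of square matrices. It is preserved by products and positive powers, and by sums and maxima of functions of equal degree. It is also preserved by composition with a complex linear map, unless the result vanishes identically. Our results therefore apply to circularly symmetric Gaussian vectors with any covariance.

#### 3.1.2. The Complex Ehrhard Inequality

The first proposition says that one step of the scheme is well defined and preserves plurisubharmonicity. The second identifies the time for which the scheme stays bounded.

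**Proposition 3.** *(i) For $v\in\mathcal K$ and $\delta>0$, equation (6) has a unique solution $u=R_\delta v$ in $\mathcal K$, and $u>v$.*

*(ii) Let $\tau$ range over an open set $U\subset\mathbb C$. Suppose that $v_\tau\in\mathcal K$, that $\log|z|^2+v_\tau([z])$ is smooth and psh on $U\times(\mathbb C^n\setminus\{0\})$, and that $\log\delta(\tau)$ is harmonic. Then $\log|z|^2+(R_{\delta(\tau)}v_\tau)([z])$ is smooth and psh on the same set.*

**Proposition 4.** *Let $u_0\in\mathcal K$ with $|u_0|\le M_0$, and let $s>0$. Write $R_{s/K}^{K}u_0$ for the result of $K$ steps of size $s/K$.*

*(i) For every $\varepsilon>0$, there are $M$ and $K_0$, depending only on $n$, $M_0$, and $\varepsilon$, such that $R_{s/K}^Ku_0\le M$ whenever $s\le\mathcal H(u_0)-\varepsilon$ and $K\ge K_0$.*

*(ii) If the functions $R_{s/K}^Ku_0$ have a common upper bound for all large $K$, then $s\le\mathcal H(u_0)$.*

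*Remark 5.* Several ideas in the proofs have earlier sources. That a curvature motion can measure a volume by its extinction time is familiar from the Gauss curvature flow (see Firey [11]). Lemma 9 is a form of equivariant localization (see Berline and Vergne [12]), proved here with divergence-free Newton tensors (see Reilly [13]). Lemma 10 is an argument of constant rank type (see Li [14]). Positivity in families was propagated by a maximum principle along Kähler–Ricci flows by Berman [15].

**Theorem 6.** *Under assumptions A₁ and A₃, the function*

$$\tau\longmapsto-\log\bigl(-\log\Pr(N_\tau(Z)>1)\bigr)\tag{8}$$

*is psh on $U$. Its value is understood to be $-\infty$ where $N_\tau\equiv0$.*

For the cylinders given by $N_\tau(z)=|e^\tau z_1|$, the function (8) equals $2\operatorname{Re}\tau$, which is harmonic. So the scale in (8) cannot be improved. Composing (8) with the convex increasing function $x\mapsto-\log(1-\exp(-e^{-x}))$ gives back the statement of Berndtsson quoted in the introduction.

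**Theorem 7.** *Under assumptions A₁ and A₂, the variable $X=N(Z)$ has a smooth positive density on $(0,\infty)$. Its Weibull modulus $\beta$ is nonincreasing and tends to $2/d$ at infinity. Consequently, for $0<x<y$,*

$$\frac{e(y)}{e(x)}\le\frac{J(F(y))}{J(F(x))}<1,\qquad e(x)\ge\frac2d\,J(F(x)).\tag{9}$$

*Both weak inequalities are equalities when $N(z)=|z_1|^d$.*

#### 3.1.3. Auxiliary Lemmas and Proofs of Results

Besides linear elliptic theory and elementary properties of psh functions, we use four known facts.

**(F1)** Let $D$ be convex and let $k>0$ be a function on $(0,\infty)\times D$ such that $k^{-1/2}$ is convex. Then $y\mapsto\bigl(\int_0^\infty k(x,y)\,dx\bigr)^{-1}$ is convex. This is a case of the Borell–Brascamp–Lieb theorem (see Brascamp and Lieb [16]).

**(F2)** Let $\mathcal F(x,Y)$ be concave and uniformly elliptic in the real symmetric matrix $Y$. Suppose that $|\mathcal F(x,0)|\le C$ and
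$$|\mathcal F(x,Y)-\mathcal F(x',Y)|\le C|x-x'|^\alpha(1+|Y|).$$
Then every $C^2$ solution of $\mathcal F(x,D^2w)=0$ in a ball satisfies an interior $C^{2,\alpha'}$ bound, for some $\alpha'>0$, that depends only on these data and on $\sup|w|$ (see Caffarelli and Cabré [17], Theorems 6.6 and 8.1).

**(F3)** There is a constant $c_n$ such that $\int(\max u-u)\,d\nu\le c_n$ for all $u\in\mathcal K_0$ (see Guedj and Zeriahi [18]).

**(F4)** Let $\theta$ be a Kähler form on $\mathbb P$ and write $\theta_\psi=\theta+\sqrt{-1}\,\partial\bar\partial\psi$. On smooth functions $\psi$ with $\theta_\psi\ge0$, the energy
$$\mathcal E(\psi)=\frac1{m+1}\sum_{j=0}^m\int\psi\,\theta_\psi^j\wedge\theta^{m-j}$$
is concave, and its derivative in the direction $\eta$ is $\int\eta\,\theta_\psi^m$ (see [18]).

**Lemma 8.** *Let $u\in\mathcal K_0$. In an $\omega$-orthonormal frame at a point of $\mathbb P$, let $a$ be the vector of $\partial u$ and let $A\ge0$ be the matrix of $\omega_u$. Then*

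$$T[u]=e^u\int_0^\infty\det\bigl(I+aa^*+\lambda e^uA\bigr)\,e^{-\lambda}\,d\lambda.\tag{10}$$

*As a function of $(u,a,A)$ with $A\ge0$, this expression has the following properties:*

*(i) $T\ge e^u(1+|a|^2+e^u\operatorname{tr}A)$;*

*(ii) $1\le\partial_u\log T\le n$, and the derivative of $T$ with respect to $A$ is positive definite;*

*(iii) $1/T$ is convex in $A$.*

*Proof.* Differentiating $\det(I+\lambda L)=\sum_j\lambda^j\sigma_j(L)$ in the direction of a rank-one matrix $xy^*$ gives

$$\sum_{j=1}^n\lambda^{j-1}D\sigma_j(L)[xy^*]=\det(I+\lambda L)\;y^*(I+\lambda L)^{-1}x.\tag{11}$$

By unitary invariance, we may work at $z=(0,\dots,0,1)$. There $\phi=u$, and (4) gives $\xi=(a,1)$ and $L=\operatorname{diag}(A,0)$. Hence
$$\sum_j\lambda^{j-1}B_j=\det(I+\lambda A)\bigl(1+a^*(I+\lambda A)^{-1}a\bigr)=\det(I+aa^*+\lambda A).$$
In particular, $B_j\ge0$. Replacing $\lambda$ by $\lambda e^u$ and integrating against $e^{u-\lambda}d\lambda$ gives (10).

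Property (i) follows from $\det(I+Y)\ge1+\operatorname{tr}Y$ for $Y\ge0$. The first part of (ii) follows from (5). The second holds because a positive definite matrix has a positive definite adjugate.

For (iii), put $\lambda=1/x$. The integral in (10) becomes $\int_0^\infty p^mr^{-m-2}\,dx$, where
$$p=\det\bigl(x(I+aa^*)+e^uA\bigr)^{1/m},\qquad r=x\exp\frac1{(m+2)x}.$$
Here $p$ is concave in $(x,A)$ and $r$ is convex. The function $(r,p)\mapsto r^{1+m/2}p^{-m/2}$ is convex, increasing in $r$, and decreasing in $p$. So the integrand raised to the power $-1/2$ is convex in $(x,A)$, and (F1) applies. ∎

**Lemma 9.** *For $u\in\mathcal K_0$, we have*

$$\int T[u]\,Q'(u)\,d\nu=\mathcal S(u).\tag{12}$$

*Proof.* On $\mathbb C^n\setminus\{0\}$, define
$$W_j^i=\sum_k\frac{\partial\sigma_j}{\partial L_{ik}}\,\phi_{\bar k},\qquad W=\sum_{j=1}^n(j-1)!\,W_j .$$
We have $\sum_i\partial_i(\partial\sigma_j/\partial L_{ik})=0$. Indeed, minors are alternating in their row indices, while $\partial_iL_{i'k'}$ is symmetric in $i$ and $i'$. Therefore $\sum_i\partial_iW^i_j=j\sigma_j(L)$.

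Next, apply (11) with $x=\bar z$ and $y=\xi$. By (4), its right side is $\det(I+\lambda L)$, so $\sum_i\bar z_iW_j^i=\sigma_{j-1}(L)$. Since $\det L=0$, we obtain the telescoping sum

$$\sum_i(\partial_i-\bar z_i)W^i=\sum_{j=1}^n\bigl(j!\,\sigma_j-(j-1)!\,\sigma_{j-1}\bigr)=-1.\tag{13}$$

Also $\sum_i\phi_iW^i_j=B_j$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[\varepsilon,\infty)$. Then $\chi(\phi)$ vanishes near the origin. Gaussian integration by parts in (13) gives
$$\mathbb E\,\chi(\phi(Z))=\mathbb E\Bigl[\chi'(\phi(Z))\sum_j(j-1)!\,B_j(Z)\Bigr].$$
Given $[Z]$, each quantity $e^{j\phi}B_j$ is constant, and $\phi(Z)$ has density $t\mapsto Q'(u-t)$. Letting $\varepsilon\to0$ gives (12). ∎

In the next lemma, $\Phi(\tau,z)=\log|z|^2+u_\tau([z])$ is smooth, and $T=T[u_\tau]$ is computed from (5) using derivatives in $z$ only. The parameter $\tau$ may be absent.

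**Lemma 10.** *Suppose that the Levi form of $\Phi$, in all the variables, is nonnegative at every point of $\{\tau_0\}\times(\mathbb C^n\setminus\{0\})$. If $\Phi_{V\bar V}(y)=0$ at such a point $y$, then $(\log T)_{V\bar V}(y)\ge0$.*

*Proof.* Restrict all functions to the line $y+\zeta V$. Write $\doteq$ when two functions of $\zeta$ have the same value and the same derivatives $\partial_\zeta$, $\partial_{\bar\zeta}$, and $\partial_\zeta\partial_{\bar\zeta}$ at $0$. By the chain rule, this relation is preserved under composition with smooth maps.

Since the Levi form is nonnegative at $y$, the vector $V$ lies in its kernel, so $\Phi_{i\bar V}(y)=0$. Moreover, $z\mapsto\Phi_{V\bar V}(\tau_0,z)$ has a minimum at $y$, so $\Phi_{iV\bar V}(y)=0$. Thus

$$\Phi\doteq c_0+2\operatorname{Re}(c_1\zeta),\qquad \xi\doteq\xi_0+\zeta\xi_1,\qquad L\doteq L_0+\zeta L_1+\bar\zeta L_1^*+|\zeta|^2L_2,\tag{14}$$

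where $L_1=(\Phi_{i\bar kV}(y))$ and $L_2=(\Phi_{i\bar kV\bar V}(y))$.

Let $b,c\in\mathbb C^n$ be vectors in the $z$ directions. Evaluate the Levi form of $\Phi$ at the point $y+\eta b$ on the vector $V+\eta c$. The result is a nonnegative function of $\eta\in\mathbb C$ that vanishes at $0$. Its derivative $\partial_\eta\partial_{\bar\eta}$ at $0$ is therefore nonnegative:
$$\Phi_{b\bar bV\bar V}+2\operatorname{Re}\Phi_{b\bar cV}+\Phi_{c\bar c}\ge0.$$
Since $b$ and $c$ are arbitrary,

$$\begin{pmatrix}L_2&L_1\\ L_1^*&L_0\end{pmatrix}\ge0.\tag{15}$$

We have $T(y)>0$, so $(\log T)_{V\bar V}(y)$ depends continuously on the coefficients in (14). Replacing $L_0$ by $L_0+\varepsilon I$ preserves (15). We may thus assume $L_0>0$.

Then $C=L_2-L_1L_0^{-1}L_1^*$ is nonnegative, and $L\doteq\Lambda\Lambda^*$ for the holomorphic $n\times2n$ matrix
$$\Lambda(\zeta)=\bigl[\,L_0^{1/2}+\zeta L_1L_0^{-1/2},\ \ \zeta C^{1/2}\,\bigr].$$
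By the Cauchy–Binet formula, $B_j\doteq\sum|\Delta(\zeta)|^2$. Here $\Delta$ runs over the $j\times j$ minors of $[\Lambda(\zeta),\ \xi_0+\zeta\xi_1]$ that use the last column. Also $e^{j\Phi}\doteq|e^{j(c_0/2+c_1\zeta)}|^2$.

Hence $T\doteq\sum_l|f_l(\zeta)|^2$ for finitely many holomorphic functions $f_l$. The logarithm of such a sum is subharmonic. ∎

**Lemma 11.** *Let $u_0,\dots,u_k\in\mathcal K$ satisfy $g(u_l-u_{l-1})=\delta T[u_l]$ for $1\le l\le k$, and suppose that all $|u_l|\le M$. Then*

$$|\mathcal H(u_0)-\mathcal H(u_k)-k\delta|\le C\delta,\tag{16}$$

*where $C$ depends only on $n$ and $M$.*

*Proof.* All constants below depend only on $n$ and $M$. Put $d_l=u_l-u_{l-1}\in(0,2M]$ and $\mathcal S_l=\mathcal S(u_l)\ge Q(-M)$. Lemma 9 gives $\delta\mathcal S_l=\int g(d_l)Q'(u_l)\,d\nu$. By Taylor's formula,
$$|\mathcal S_l-\mathcal S_{l-1}-\delta\mathcal S_l|\le C\int d_l^2\,d\nu,\qquad (\mathcal S_l-\mathcal S_{l-1})^2\le C\int d_l^2\,d\nu .$$
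Since $d_l\le g(d_l)=\delta T[u_l]$, it follows that

$$|\log\mathcal S_l-\log\mathcal S_{l-1}-\delta|\le C\int d_l^2\,d\nu\le C\delta\int d_l\,T[u_l]\,d\nu.\tag{17}$$

Let $\theta=(e^M+1)\omega$ and $\psi_l=e^{u_l}$. Then
$$\theta_{\psi_l}\ge\omega+e^{u_l}\bigl(\omega_{u_l}+\sqrt{-1}\,\partial u_l\wedge\bar\partial u_l\bigr).$$
By (10), this gives $T[u_l]\,\omega^m\le C\theta_{\psi_l}^m$. We also have $d_l\le e^M(\psi_l-\psi_{l-1})$. The concavity in (F4) now yields
$$\int d_l\,T[u_l]\,d\nu\le C\int(\psi_l-\psi_{l-1})\,\theta_{\psi_l}^m\le C\bigl(\mathcal E(\psi_l)-\mathcal E(\psi_{l-1})\bigr).$$
The right side telescopes, and $0\le\mathcal E(\psi_l)\le e^M\int\theta^m$. Summing (17) over $l$ proves (16). ∎

*Proof of Proposition 3.* (i) Any solution in $\mathcal K$ satisfies $u>v$, because $T[u]>0$.

Let $u,u'\in\mathcal K_0$ with $\mu=\max(u-u')\ge0$. At a maximum point of $u-u'$, we have $a=a'$ and $A\le A'$. There, Lemma 8(ii) gives $\log T[u]\le\log T[u']+n\mu$, and so $\mathcal M_\delta u-\mathcal M_\delta u'\ge\mu/(n+1)$. Exchanging $u$ and $u'$, we obtain

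$$\|u-u'\|_\infty\le(n+1)\,\|\mathcal M_\delta u-\mathcal M_\delta u'\|_\infty.\tag{18}$$

This proves uniqueness.

For existence, note that $c=\mathcal M_\delta0$ is a constant, and let $v^t=(1-t)c+tv\in\mathcal K$. Consider the set of $t\in[0,1]$ for which $\mathcal M_\delta u=v^t$ has a solution in $\mathcal K$. It contains $0$. We show that it is open and closed.

*Openness.* The linearization of $\mathcal M_\delta$ has the form $\eta\mapsto b\eta-\mathcal L\eta$. By Lemma 8(ii), $\mathcal L$ is elliptic with no term of order zero, and
$$b=1-G'\,\partial_u\log T\ge\frac1{n+1}.$$
The linearization is therefore invertible from $C^{2,\alpha}$ to $C^\alpha$. The implicit function theorem and elliptic regularity give openness.

*A priori bounds.* By (18) with $u'=0$, the solutions are bounded uniformly in $t$. By (6), so is $T[u]$. Lemma 8(i) then bounds $a$ and $A$. In particular, the Laplacian of $u$ is bounded, so $u$ is bounded in $C^{1,\alpha}$ for every $\alpha<1$.

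To apply (F2), we extend the operator as in Wang [19]. In an affine chart with coordinate $x$, let $A$ now denote the complex Hessian of the local potential $\phi$. It stays in a fixed compact set $\mathcal D=\{0\le A\le CI\}$. Substituting the functions $u(x)$ and $\partial u(x)$ in the coefficients, write the equation as
$$\mathcal F(x,A):=\frac{\delta}{g(u(x)-v^t(x))}-\frac1{T(x,A)}=0 .$$
Both denominators are bounded away from zero by (6) and Lemma 8(i). On $\mathcal D$, the function $\mathcal F$ is concave and uniformly elliptic in $A$, and both $\mathcal F$ and $D_A\mathcal F$ are uniformly $C^\alpha$ in $x$. For an arbitrary Hermitian matrix $A$, set
$$\widetilde{\mathcal F}(x,A)=\min_{A'\in\mathcal D}\bigl\{\mathcal F(x,A')+D_A\mathcal F(x,A')[A-A']\bigr\}.$$
This agrees with $\mathcal F$ on $\mathcal D$.

The linear map from real Hessians to complex Hessians preserves nonnegativity and multiplies the trace by a fixed positive constant. Hence $\widetilde{\mathcal F}$, viewed as a function of the real Hessian, satisfies the hypotheses of (F2). We obtain a uniform $C^{2,\alpha'}$ bound, and Schauder estimates then bound all higher derivatives.

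*Closedness.* By these bounds, at a limit value of $t$ there is a solution $u\in\mathcal K_0$. Suppose that $\omega_u$ degenerates. Then $\phi_{V\bar V}(z)=0$ for some $z\ne0$ and some $V\notin\mathbb Cz$. Write $\phi^0=\log|z|^2+v^t$. From (7), the convexity of $G$, and Lemma 10,
$$0=\phi_{V\bar V}\ge\phi^0_{V\bar V}+G'\,(\log T)_{V\bar V}\ge\phi^0_{V\bar V}>0.$$
This is a contradiction. So $u\in\mathcal K$, and (i) is proved.

(ii) Put $u_\tau=R_{\delta(\tau)}v_\tau$ and $\Phi=\log|z|^2+u_\tau$. The implicit function theorem, applied in Hölder spaces of every order, shows that $\Phi$ is jointly smooth.

Fix $\tau_0$. By (4), the vector $(0,z)$ lies in the kernel of the Levi form of $\Phi$. That form is positive definite on $\{0\}\times z^\perp$. By compactness of the unit sphere and homogeneity, $\Phi_{V\bar V}(\tau_0,z)$ therefore attains a minimum $-\mu$ over all $z\ne0$ and all $V=(1,V')$. We must show that $\mu\le0$.

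Suppose that $\mu>0$. Apply Lemma 10 to $\Phi+\mu|\tau-\tau_0|^2$ at a minimizing pair $(z,V)$. The added term multiplies the $j$th summand of (5) by $e^{j\mu|\tau-\tau_0|^2}$, which increases $(\log T)_{V\bar V}$ by at most $n\mu$. So the original function satisfies $(\log T)_{V\bar V}\ge-n\mu$ there.

Since $\log|z|^2+v_\tau$ is psh and $\log\delta$ is harmonic, equation (7) gives
$$-\mu=\Phi_{V\bar V}\ge G'\,(\log T)_{V\bar V}\ge-\frac{n}{n+1}\,\mu .$$
This contradicts $\mu>0$. ∎

*Proof of Proposition 4.* Write $\delta=s/K$ and $u_l=R_\delta^lu_0$. This sequence increases with $l$.

For (ii), Lemma 11 gives $\mathcal H(u_0)\ge s-Cs/K$, because $\mathcal H(u_K)\ge0$. It remains to let $K\to\infty$.

For (i), let $u\in\mathcal K_0$ have $\max u\ge M>0$. Fact (F3) and Markov's inequality give
$$\mathcal S(u)\ge Q(M/2)\,(1-2c_n/M).$$
The right side tends to $1$ as $M\to\infty$. We can therefore fix $M>M_0$ such that

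$$\max u\ge M\ \Longrightarrow\ \mathcal H(u)<\varepsilon/2.\tag{19}$$

Since $s\le\mathcal H(u_0)\le-\log Q(-M_0)$, the step $\delta$ tends to $0$ uniformly as $K\to\infty$. We may assume $\delta\le1$.

Suppose that there is a first index $k\le K$ with $b=\max u_k>M$. At a maximum point of $u_k$, we have $a=0$ and $A\le I$. So (6) and (10) give $g(b-M)\le C_ne^{nb}$, that is,
$$(b-M)e^b\le C_ne^{(n+1)M}.$$
Hence $b\le M'$ for a constant $M'$ depending only on $n$ and $M$. Lemma 11, with the bound $M'$, now gives
$$\mathcal H(u_k)\ge\mathcal H(u_0)-s-C\delta\ge\varepsilon-C\delta .$$
For large $K$, this contradicts (19). ∎

*Proof of Theorem 6.* Write $\Phi=(2/d)\log N_\tau(z)=\log|z|^2+u_\tau([z])$. The function (8) is $-\log\mathcal H(u_\tau)$. If $n=1$, it equals $\Phi(\tau,1)$, which is psh. So let $n\ge2$.

*The smooth case.* Assume first that $\Phi$ is smooth for $z\neq0$ and that every $u_\tau$ lies in $\mathcal K$. By restricting to complex lines, we may assume $U\subset\mathbb C$.

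Let $D\subset U$ be a closed disc. Let $P$ be a holomorphic polynomial with $\operatorname{Re}P(\tau)<\log\mathcal H(u_\tau)$ on $\partial D$. Put
$$s(\tau)=e^{\operatorname{Re}P(\tau)},\qquad u^{(K)}_\tau=R_{s(\tau)/K}^K\,u_\tau .$$
By $K$ applications of Proposition 3(ii), the function $\tau\mapsto u_\tau^{(K)}([z])$ is subharmonic for every $z\ne0$.

By compactness, there is $\varepsilon>0$ with $s(\tau)\le\mathcal H(u_\tau)-\varepsilon$ on $\partial D$. Proposition 4(i) gives $M$ such that $u_\tau^{(K)}\le M$ for all $\tau\in\partial D$ and all large $K$. The maximum principle extends this bound to all $\tau\in D$. Proposition 4(ii) then gives
$$\operatorname{Re}P(\tau)\le\log\mathcal H(u_\tau)\qquad(\tau\in D).$$
This holds for all such $D$ and $P$, so the continuous function $\log\mathcal H(u_\tau)$ is superharmonic.

*The general case.* Let $\rho(\tau',Y)$ be a smooth, radial, compactly supported probability density on the product of the parameter space and the space of complex $n\times n$ matrices. On a relatively compact subdomain of $U$, and for small $\eta>0$, define
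$$\Psi_\eta(\tau,z)=\int\Phi(\tau+\eta\tau',\,z+\eta Yz)\,\rho(\tau',Y)\,d\tau'\,dY,\qquad \Phi_\eta=\log\bigl(e^{\Psi_\eta}+\eta|z|^2\bigr).$$

These functions are psh and have the same homogeneity as $\Phi$. They are smooth for $z\ne0$, because $\Psi_\eta$ is a convolution over a group that acts transitively there. The term $\eta|z|^2$ ensures that the corresponding functions on $\mathbb P$ lie in $\mathcal K$. Finally, $\Phi_\eta$ decreases to $\Phi$ as $\eta\downarrow0$, because $(\tau',Y)\mapsto\Phi(\tau+\tau',z+Yz)$ is psh.

By (3) and monotone convergence, the function (8) is locally a decreasing limit of psh functions. It is not identically $-\infty$, so it is psh. ∎

*Proof of Theorem 7.* Since $\log N$ is psh, $N>0$ almost everywhere. We have
$$\log X=d\log|Z|+\log N(Z/|Z|),$$
with independent summands. The first has a smooth positive density whose derivatives are all bounded. So $\log X$ has a smooth positive density.

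Apply Theorem 6 to $N_\tau=e^{-\operatorname{Re}\tau}N$, for $\tau\in\mathbb C$. A subharmonic function of $\operatorname{Re}\tau$ alone is convex. Hence $t\mapsto\log H(e^t)$ is concave, and $\beta$ is nonincreasing.

Choose $0<b<b'$ such that $N(z)\le b'|z|^d$ for all $z$ and $p=\Pr(N(Z/|Z|)\ge b)>0$. Then
$$p\,\Pr(|Z|^d>x/b)\le S(x)\le\Pr(|Z|^d>x/b').$$
Since $-\log\Pr(|Z|^2>y)\sim y$ as $y\to\infty$, we get $\log H(e^t)=2t/d+O(1)$ as $t\to\infty$. So $\beta$ tends to $2/d$, and (9) follows from (2). The equality case is Section 2.2. ∎

### 3.2. Applications

Let $\gamma$ be the law of $Z$, and let $E$ be a standard exponential variable. A set is *circled* if it is invariant under multiplication by complex numbers of modulus one.

**Corollary 12 (complex S-inequality).** *Let $\Omega\subset\mathbb C^n$ be closed, convex, and circled, with $0<\gamma(\Omega)<1$. More generally, let $\Omega=\{N\le1\}$ with $N$ as in A₂. Let $\Pi=\{|z_1|\le r\}$ be the cylinder with $\gamma(\Pi)=\gamma(\Omega)$. Then*

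$$\gamma(t\Omega)\ge\gamma(t\Pi)=1-(1-\gamma(\Omega))^{t^2}\qquad(t\ge1),\tag{20}$$

*and the inequality is reversed for $0<t\le1$.*

*Proof.* In the convex case, take for $N$ the gauge of $\Omega$, which is a nonzero complex seminorm. In general, replace $N$ by $N^{1/d}$. Then $\gamma(t\Omega)=F(t)$, and $\beta\ge2$ by Theorem 7. So $H(t)/t^2$ is nondecreasing, which is the claim. ∎

Write $r(\Omega)=(-\log(1-\gamma(\Omega)))^{1/2}$ for the radius of the cylinder with the same measure as $\Omega$.

**Corollary 13.** *Let $\Omega_0,\Omega_1\subset\mathbb C^n$ be circled convex bodies with support functions $h_0,h_1$. For $0\le t\le1$, let*
$$\Omega_t=\{z:\ |\langle z,w\rangle|\le h_0(w)^{1-t}h_1(w)^t\ \text{ for all } |w|=1\}.$$
*Then*

$$r(\Omega_t)\ge r(\Omega_0)^{1-t}\,r(\Omega_1)^t.\tag{21}$$

*Proof.* The family $N_\tau(z)=\max_{|w|=1}|\langle z,w\rangle\,h_0(w)^{\tau-1}h_1(w)^{-\tau}|$ is continuous and satisfies A₃. It depends on $\tau$ only through $\operatorname{Re}\tau$. By Theorem 6, $\log r(\Omega_t)$ is concave in $t$. ∎

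The same inequality with $\gamma$ in place of $r$ is the logarithmic Brunn–Minkowski inequality for the Gaussian measure of such bodies. It follows from (21), since $\log\gamma$ is a concave increasing function of $\log r$. Shrinking both bodies gives the version for volume (see Rotem [20]).

Under A₁ and A₂, the variable $H(X)$ is standard exponential. Taking for $\psi$ the inverse of the Weibull plot, Theorem 7 gives

$$X\overset{\rm law}{=}\exp\psi(\log E),\qquad \psi:\mathbb R\to\mathbb R\ \text{ convex, nondecreasing, and } \tfrac d2\text{-Lipschitz}.\tag{22}$$

**Corollary 14.** *Under assumptions A₁ and A₂, for $0<p<q<\infty$,*

$$\frac{(\mathbb E\,N(Z)^q)^{1/q}}{(\mathbb E\,N(Z)^p)^{1/p}}\le\frac{\Gamma(1+qd/2)^{1/q}}{\Gamma(1+pd/2)^{1/p}},\tag{23}$$

*with equality for $N(z)=|z_1|^d$.*

*Proof.* We use the usual single-crossing argument, as in [4]. Realize $X$ as in (22), put $Y=E^{d/2}$, and rescale $X$ so that $\mathbb EX^p=\mathbb EY^p$.

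Then $X$ is a continuous nondecreasing function of $Y$, and $X/Y$ is nonincreasing. So there is $y_0>0$ such that $X$ always lies between $Y$ and $y_0$. The function $x^q-(q/p)y_0^{q-p}x^p$ decreases on $(0,y_0)$ and increases afterwards. Its value at $X$ is therefore at most its value at $Y$. Taking expectations gives $\mathbb EX^q\le\mathbb EY^q$, which is (23). ∎

For norms, (23) gives the best Khintchine–Kahane constants for complex Gaussian sums. For a homogeneous polynomial of degree $d$, polar coordinates show that the ratio of its $L^q$ and $L^p$ norms on the unit sphere of $\mathbb C^n$ is largest for $z_1^d$. The case $p=2$ of that statement is contained in the Wehrl-type theorem of Lieb and Solovej [21], and the case $n=2$ in the work of Kulikov et al. [22].

The last corollary shows that (22) is the whole dimension-free description of these laws.

**Corollary 15.** *Fix $d>0$. A probability law on $(0,\infty)$ is a weak limit of laws of variables $N(Z)$ satisfying A₁ and A₂, with degree $d$ and arbitrary dimension, if and only if it has the form (22).*

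*Proof.* Under weak convergence, quantile functions converge almost everywhere. Since the functions $\psi$ in (22) have a common Lipschitz constant, they converge everywhere, and the limit has the same three properties.

Conversely, let $\psi$ be as in (22). The function $(x,y)\mapsto\frac d2y+\psi(x-y)$ is convex and nondecreasing in each variable. Define $\log N(z)$ by substituting $x=\log|z_1|^2$ and $y=\log(|z|^2/n)$, taking limits where needed. Then $N$ satisfies A₂. Since $|Z|^2/n\to1$ in probability, $N(Z)$ converges in law to $\exp\psi(\log E)$. ∎

## 4. Conclusion

Elasticity does not always decrease. For homogeneous functions of a complex Gaussian vector with plurisubharmonic logarithm, it decreases at least at the Weibull rate, and the possible laws are completely described up to weak limits. The underlying result is a complex form of Ehrhard's inequality, which contains the complex Gaussian (B) theorem and proves the complex S-inequality.

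Two questions are not settled here. We have not determined all the cases of equality. We also do not know whether Corollary 13 holds for symmetric convex bodies in $\mathbb R^n$, with strips in place of cylinders.

## Data Availability

No data were used in this study.
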